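# New upper and lower bounds on the complexity of following the central path in linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-following method needs short steps only where the central path bends. We bound the total amount of bending for standard form linear programs that have $n$ variables, a constraint matrix $A$ of full row rank, and strictly feasible primal and dual. Let $R=\log(4n\bar\chi^*(A))$, where $\bar\chi^*(A)$ is the condition number $\bar\chi$ under the best column scaling. We show that a primal method, started near the path, terminates after $O(n^{3/2}R+n^2\log n)$ outer iterations, whatever the right-hand side, the objective and the tolerance. Each outer iteration consists of a stepsize search and a fixed number of steps along any locally contracting vector field, such as an approximate Newton field. The same bound holds for the curvature integral of the path, and for the number of line segments needed to traverse a fixed $\ell_2$-neighbourhood of it. In terms of $n$ and $R$, earlier bounds for following the path are of order $n^{5/2}R$ or larger. Finally, we construct problems showing that the bound on the number of segments is optimal up to a factor $O(\sqrt{\log n})$ in the range $\sqrt n\log n\le R\le n^{O(1)}$.

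## 1 Introduction

The classical theory of path-following methods for linear programming (LP) guarantees that $O(\sqrt n\log(\mu^0/\epsilon))$ iterations reduce the barrier parameter from $\mu^0$ to $\epsilon$ [17]. Cartis and Hauser [5] observed that a complexity analysis only requires the search directions to contract linearly near the central path. For problems with a unique nondegenerate solution, their main result [5, Theorem 4.4] bounds the outer iterations of a primal Newton method, with a fixed contraction factor, by
$$O\Big(n(1+\bar\chi(A))\,C\max\{C\mu^0,(1+\bar\chi(A))\|c\|\}\log\frac{\mu^0}{\epsilon}\Big),\tag{1.1}$$
where $C$ is a Lipschitz constant of the path.

Bounds that depend only on the $m\times n$ matrix $A$ go back to Vavasis and Ye [16]. They split the path into curved and nearly straight portions and obtained $O(n^{7/2}\log(n+\bar\chi(A)))$ iterations. Let
$$R:=\log(4n\bar\chi^*(A)),\qquad d:=\min\{m,n-m\}.$$
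Monteiro and Tsuchiya [13] bounded the curvature integral of Sonnevend, Stoer and Zhao [14] by $O(n^{7/2}R)$. Dadush, Huiberts, Natura and Végh [6] followed the path in $O(n^{5/2}R\log n)$ iterations. The method of Allamigeon, Dadush, Loho, Natura and Végh [2], with the circuit estimates in [7], gives $O(n^{3/2}dR)$, which is the best earlier bound of this kind known to us.

Assuming only that $A$ has full row rank and that the primal and dual are strictly feasible, we obtain the bound $O(\Phi)$, where
$$\Phi:=\min\Big\{n^{3/2}R+n^2\log n,\ \ n\sqrt{dR(R+d\log n)}\Big\}.\tag{1.2}$$
Since $\Phi=O(ndR)$, the gain over $n^{3/2}dR$ is always at least of order $\sqrt n$. It is of order $n$ when $d=\Theta(n)$ and $R\ge\sqrt n\log n$.

We prove this bound for the outer iterations of a primal method started near the path (Theorem 4.6). As in [5], any linearly contracting vector field may be used for the inner iterations. Unlike [5], we measure distances in the local norm and choose the reduction of $\mu$ adaptively. This choice costs $O(\log(2+n\log(\mu^0/\epsilon)))$ linear systems per outer iteration. We also prove the bound for the curvature integral and for polygonal curves in the $\ell_2$-neighbourhood (Corollary 4.7). For polygonal curves, the term $n^{3/2}R$ is necessary up to a factor $O(\sqrt{\log n})$ when $\log^2n\le R\le n^{O(1)}$ (Theorem 5.1).

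The improvement comes from the way in which the condition number is charged. The analyses in [16, 6] pay for it once for each pair of variables. We replace the size of each variable by a monotone corrected size. Two variables then interact only when their corrected sizes agree up to a power of $n$, and the condition number is paid for once for each variable.

Our results concern the central path of the given problem. They make no claim about LP algorithms that work differently, such as those that solve a sequence of modified problems [9] or the recent strongly polynomial algorithms (see [12] and the references there).

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for the vector of ones, $e_j$ for a coordinate vector, $x\circ s$ for the componentwise product, and $X=\operatorname{diag}(x)$. Logarithms are natural unless a base is shown, and act on vectors componentwise. The Lebesgue measure of $S\subseteq\mathbb R$ is $|S|$. Computations are over the real numbers.

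## 2 Some preliminary results on scaled projections

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. For $x>0$, let $P(x)$ be the orthogonal projection onto $\ker(AX)=X^{-1}\ker A$. With $D$ ranging over positive diagonal matrices, set
$$\bar\chi(A):=\sup_D\|A^\top(ADA^\top)^{-1}AD\|,\qquad \bar\chi^*(A):=\inf_D\bar\chi(AD).$$
We use the known identity [6, Proposition 2.1]
$$\bar\chi(A)=\max\{\|A_B^{-1}A\|:\ A_B\text{ a nonsingular }m\times m\text{ submatrix of }A\}.\tag{2.1}$$

A *circuit* of a subspace is a nonzero vector of minimal support in it. Any vector of the subspace that is supported within the support of a circuit is a multiple of that circuit.

Let $g$ be a circuit of $\ker A$ with $g_j\ne0$, and extend $\operatorname{supp}(g)\setminus\{j\}$ to a basis $B$. Then $\|g\|^2/g_j^2=1+\|A_B^{-1}Ae_j\|^2\le\|A_B^{-1}A\|^2$, so
$$\|g\|\le\bar\chi(A)\,|g_j|.\tag{2.2}$$

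The first lemma rests on the determinantal formula for least squares solutions [4].

**Lemma 2.1** *Let $\Pi$ be the orthogonal projection onto a subspace $V\subseteq\mathbb R^n$. Then $\Pi e_j$ is a (possibly empty) sum of circuits of $V$, each with nonzero $j$th component, whose norms add up to at most $\sqrt n$.*

**Proof.** Assume $V\ne\{0\}$, and let the columns of $Z$ be an orthonormal basis of $V$. For a set $J$ of $\dim V$ rows, put $\omega_J:=(\det Z_J)^2$. The Cauchy–Binet formula and Cramer's rule give $\sum_J\omega_J=1$ and $Z^\top e_j=\sum_{\omega_J>0}\omega_JZ_J^{-1}(e_j)_J$. Hence
$$\Pi e_j=\sum_{J\ni j,\ \omega_J>0}\omega_Jg^J,$$
where $g^J$ is the unique vector in $V$ that equals $1$ at $j$ and vanishes on $J\setminus\{j\}$. This vector is a circuit.

For $l\notin J$, Cramer's rule gives $\omega_J(g_l^J)^2=\omega_{(J\setminus\{j\})\cup\{l\}}$. Thus $\sum_J\omega_J(g^J_l)^2\le1$ for every $l$, and $\sum_J\omega_J\|g^J\|^2\le n$. The Cauchy–Schwarz inequality completes the proof. $\square$

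For $x>0$, define the *corrected size* of the $j$th variable as
$$\Lambda_j(x):=\max\Big(\{x_j\}\cup\Big\{\frac{\|g\|}{\|X^{-1}g\|}:\ g\text{ a circuit of }\ker A,\ g_j\neq0\Big\}\Big).\tag{2.3}$$
The function $\Lambda_j$ is nondecreasing in each component of $x$ and positively homogeneous of degree one. By (2.2),
$$x_j\le\Lambda_j(x)\le\bar\chi(A)\,x_j.\tag{2.4}$$

Circuits were used to compare variables in [6]. The point of (2.3) is that it is monotone and yet gives the following estimate, in which no condition number appears.

**Theorem 2.2** *For all $x>0$ and all $i,j$, we have $|P(x)_{ij}|\le n\,\Lambda_j(x)/\Lambda_i(x)$.*

**Proof.** We omit the argument $x$, and put $V:=\ker(AX)$ and $\tau:=\Lambda_j/\Lambda_i$. As $|P_{ij}|\le1$ and $n\ge2$, we may assume $\tau\le1/2$. By (2.3),
$$\|Xw\|\le\Lambda_j\|w\|\quad\text{for every circuit $w$ of $V$ with }w_j\ne0.\tag{2.5}$$
If $\Lambda_i=x_i$, then Lemma 2.1 and (2.5) give $\Lambda_i|P_{ij}|\le\|XPe_j\|\le\sqrt n\,\Lambda_j$, as required.

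Otherwise $\Lambda_i=\|Xh\|$, where $h$ is a circuit of $V$ of norm one whose support $S$ contains $i$. Since $\tau<1$, we have $j\notin S$. Let $\bar V$ be the space obtained from $V$ by deleting the components in $S$. The vectors of $V$ supported in $S$ are the multiples of $h$. Hence each $y\in\bar V$ has a unique extension $(\mathcal Ly,y)\in V$ orthogonal to $h$, and the map $\mathcal L:\bar V\to\mathbb R^S$ is linear.

Let $y$ be a circuit of $\bar V$ with $y_j\ne0$, let $g:=(\mathcal Ly,y)$, and define
$$w^l:=g_lh-h_lg,\qquad l\in S.$$
Then $w^l_l=0$ and $w^l_j\ne0$. Moreover, $w^l$ is a circuit of $V$. Indeed, if $w\in V$ is supported within the support of $w^l$, then outside $S$ it is a multiple of $y$. Subtracting a multiple of $w^l$ leaves a vector of $V$ supported in $S\setminus\{l\}$, and this vector must be zero.

Since $g\perp h$ and $\|h\|=1$,
$$\sum_{l\in S}g_lw^l=\|\mathcal Ly\|^2h,\qquad\sum_{l\in S}\|w^l\|^2=2\|\mathcal Ly\|^2+\|y\|^2.$$
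Multiply the first identity by $X$, and apply (2.5) and the Cauchy–Schwarz inequality. This gives
$$\|\mathcal Ly\|^2\Lambda_i\le\Lambda_j\|\mathcal Ly\|\big(2\|\mathcal Ly\|^2+\|y\|^2\big)^{1/2}.$$
As $\tau\le1/2$, it follows that $\|\mathcal Ly\|\le\sqrt2\,\tau\|y\|$.

Now let $\bar y$ be the orthogonal projection of $e_j$ onto $\bar V$. Lemma 2.1, applied to $\bar V$, yields $\|\mathcal L\bar y\|\le\sqrt{2n}\,\tau\le n\tau$. The vector $(0,e_j-\bar y)$ is orthogonal to $V$, and $(\mathcal L\bar y,\bar y)\in V$. Therefore
$$Pe_j=(0,\bar y)+(I-P)(\mathcal L\bar y,0).$$
Since $i\in S$, we conclude that $|P_{ij}|\le\|\mathcal L\bar y\|\le n\tau$. $\square$

## 3 A generic Adaptive-Step Primal (ASP) interior point algorithm

Consider the pair of problems
$$\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ x\ge0,\tag{P}$$
$$\max\ b^\top y\quad\text{subject to}\quad A^\top y+s=c,\ s\ge0.\tag{D}$$
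Following [5], we say that the **IPM conditions** hold if $A$ is as in Section 2 and there are feasible points with $x>0$ and $s>0$. We assume them throughout Sections 3 and 4.

The central path consists of the feasible points with $x(\mu)\circ s(\mu)=\mu e$, for $\mu>0$. It is smooth and converges to a primal-dual solution as $\mu\to0$ [17]. Any feasible $x,x'$ and $s,s'$ satisfy
$$(x-x')^\top(s-s')=0,\qquad s^\top(x-x')=c^\top(x-x').\tag{3.1}$$

We use the parameter $t=\log\mu$, and dots denote derivatives. Let $u(t):=\log x(\mu)$, $p:=\dot u$ and $q:=e-p$, so that $q$ is the derivative of $\log s(\mu)$. At $x=x(\mu)$ we have $p\in\ker(AX)$ and $q\perp\ker(AX)$. Hence
$$p=P(x(\mu))e,\qquad q=(I-P(x(\mu)))e.\tag{3.2}$$
We measure the bending of the path by
$$\zeta(t):=\min_{\pi\in\{0,1\}^n}\|p(t)-\pi\|\le\sqrt n,\qquad\Gamma(t',t):=\int_{t'}^t\zeta,\qquad\Gamma:=\Gamma(-\infty,\infty).\tag{3.3}$$
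Where $\zeta$ is small, each $x_i(\mu)$ is nearly constant or nearly proportional to $\mu$. This is an infinitesimal form of the polarization studied in [2].

Let $\|v\|_\mu:=\|X(\mu)^{-1}v\|$ and
$$\mathcal N(\mu,\rho):=\{x:\ Ax=b,\ \|x-x(\mu)\|_\mu\le\rho\}.$$
Given $\rho\in(0,1/4]$ and $\beta\in(0,1)$, we call a family $(v_\mu)$ of vector fields *$(\rho,\beta)$-contracting* if, for all $\mu>0$ and $x\in\mathcal N(\mu,\rho)$,
$$Av_\mu(x)=0,\qquad\|x+v_\mu(x)-x(\mu)\|_\mu\le\beta\|x-x(\mu)\|_\mu.\tag{3.4}$$
This is the contraction property of [5], stated in the local norm.

At a strictly feasible $x$, the Newton field of the logarithmic barrier and its decrement are
$$n_\mu(x):=XP(x)(e-Xc/\mu),\qquad\delta(x,\mu):=\|X^{-1}n_\mu(x)\|.\tag{3.5}$$
In this formula $c$ may be replaced by any dual feasible $s$. The next estimates are standard, and we include their short proof.

**Lemma 3.1** *Let $x$ be strictly feasible, $r:=\|x-x(\mu)\|_\mu$ and $\delta:=\delta(x,\mu)$. Then $\delta\le r$. If $\delta<1/2$, then $r\le\delta/(1-2\delta)$. If $r<1$, then*
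$$\|x+n_\mu(x)-x(\mu)\|_\mu\le r^2(1+r)/(1-r).$$

**Proof.** Let $z:=X(\mu)^{-1}x$, with componentwise inverse $z^{-1}$. Then $X^{-1}n_\mu(x)=P(x)(e-z)$, so $\delta\le r$.

The vector $z^{-1}-e$ lies in $\ker(AX)$. Its norm $r'$ therefore satisfies
$$r'\delta\ge(z^{-1}-e)^\top(e-z)=\sum_iz_i(z_i^{-1}-1)^2\ge r'^2/(1+r').$$
If $\delta<1/2$, this gives $r'\le\delta/(1-\delta)<1$, and then $r\le r'/(1-r')\le\delta/(1-2\delta)$.

Finally, $X^{-1}(x+n_\mu(x)-x(\mu))=P(x)(2e-z-z^{-1})$ has norm at most $r^2/(1-r)$. Passing to the norm $\|\cdot\|_\mu$ costs a factor of at most $1+r$. $\square$

The algorithm guesses which variables are proportional to $\mu$, scales them down, and restores feasibility by a projection.

**An Adaptive-Step Primal (ASP) IPM:**

The input is a $(\rho,\beta)$-contracting family $(v_\mu)$, numbers $\mu^0>\epsilon>0$, and a point $x^0\in\mathcal N(\mu^0,\eta)$, where $\eta:=\rho/16$. Set $\hat l:=\lceil\log16/\log(1/\beta)\rceil$. For $k=0,1,\dots$, do:

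**Step 1:** Terminate if $\mu^k\le\epsilon$. Otherwise compute $\tilde p:=P(x^k)e$, a nearest point $\pi\in\{0,1\}^n$ to $\tilde p$, and $h:=\eta/(4+4\|\tilde p-\pi\|)$.

**Step 2:** Let $j_{\max}:=\lceil h^{-1}\log(\mu^k/\epsilon)\rceil$. A *trial* of $j\in\{1,\dots,j_{\max}\}$ computes
$$\theta:=\max\{\exp(-jh),\epsilon/\mu^k\},\qquad\hat x_i:=\theta^{\pi_i}x_i^k,\qquad x^+:=\arg\min_{Ax=b}\|\hat X^{-1}(x-\hat x)\|.$$
It accepts $j$ if $x^+>0$ and $\delta(x^+,\theta\mu^k)\le\rho/2$. Try $j=1,2,4,\dots$, capped at $j_{\max}$, until $j_{\max}$ is accepted or some value is rejected. In the second case, bisect between the last two values to find an accepted $j$ for which $j+1$ is rejected.

**Step 3:** Using this accepted $j$, set $\mu^{k+1}:=\theta\mu^k$. Obtain $x^{k+1}$ from $x^+$ by $\hat l$ inner iterations $x\leftarrow x+v_{\mu^{k+1}}(x)$. $\diamond$

Each trial solves at most two linear systems, and no condition number needs to be known. The next lemma shows that the guess $\pi$ remains good until the path has bent by a fixed amount.

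**Lemma 3.2** *Let $0<\eta\le1/64$, $t=\log\mu$ and $x\in\mathcal N(\mu,\eta)$. Let $\pi\in\{0,1\}^n$ be nearest to $\tilde p:=P(x)e$, and let $\tilde\zeta:=\|\tilde p-\pi\|$. If $t'\le t$ and $\Gamma(t',t)\le\eta$, then throughout $[t',t]$,*
$$\zeta\le2(1+\tilde\zeta)\qquad\text{and}\qquad\|p-\pi\|\le2\zeta.$$

**Proof.** Along any smooth curve of positive vectors $x=\exp(u)$, define $p:=Pe$, $q:=e-p$, and $\zeta$ as in (3.3). Differentiating the projection gives $\dot P=-(I-P)\dot UP-P\dot U(I-P)$. Thus
$$\dot p=-(I-P)(\dot u\circ p)-P(\dot u\circ q).$$
The two terms are orthogonal, and $|p_i|,|q_i|\le1+\zeta$. Hence $\|\dot p\|\le\sqrt2\,\|\dot u\|(1+\zeta)$. On the central path we have $\dot u=p$ and $p\circ p=p-p\circ q$, so $\dot p=(I-2P)(p\circ q)$ and
$$\|\dot p\|=\|p\circ q\|\le\zeta(1+\zeta).\tag{3.6}$$

Join $\log x$ to $u(t)$ by a segment, whose length is at most $2\eta$, and continue along the central path to $t'$. On this curve $\|\dot p\|\le\omega(1+\zeta)$, for a function $\omega$ with integral at most $4\eta\le1/16$. Now $\zeta$ is a 1-Lipschitz function of $p$, and $\exp(1/16)-1<1/15$. By Gronwall's inequality, the values of $p$ at two points of the curve differ by at most $(1+\zeta)/15$, where $\zeta$ may be evaluated at either point.

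This proves the first claim. It also gives
$$\|p-\pi\|\le\zeta+2\|p-\tilde p\|\le\zeta+\tfrac2{15}(1+\zeta).$$
If $\zeta\ge1/4$, the right-hand side is at most $2\zeta$. Otherwise it is below $1/2$, so $\pi$ is the nearest 0–1 vector to $p$, and $\|p-\pi\|=\zeta$. $\square$

**Theorem 3.3** *Algorithm ASP is well defined, and $x^k\in\mathcal N(\mu^k,\eta)$ for all $k$. It performs at most*
$$1+\frac{32}{\rho}\,\Gamma(\log\epsilon,\log\mu^0)\tag{3.7}$$
*outer iterations.*

**Proof.** Suppose $x^k\in\mathcal N(\mu^k,\eta)$, and let $t:=\log\mu^k$. Let $t^*\ge-\infty$ be the infimum of those $t'\le t$ with $\Gamma(t',t)\le\eta$. By Lemma 3.2,
$$\zeta\le\eta/(2h)\quad\text{between $t^*$ and $t$}.\tag{3.8}$$
In particular $t-t^*\ge2h$.

Consider a trial with $\mu':=\theta\mu^k$ and $t':=\log\mu'\ge t^*$. By Lemma 3.2, the vector
$$\log\hat x-u(t')=\log x^k-u(t)+\int_{t'}^t(p-\pi)$$
has norm at most $4\eta$. Projection onto an affine set containing $x(\mu')$ does not increase the distance to $x(\mu')$. Thus $\|\hat X^{-1}(x^+-x(\mu'))\|\le\exp(4\eta)-1$, and
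$$\|x^+-x(\mu')\|_{\mu'}\le\exp(4\eta)(\exp(4\eta)-1)\le8\eta=\rho/2.$$
By Lemma 3.1 the trial is accepted. In particular, $j=1$ is accepted.

Conversely, Lemma 3.1 shows that every accepted $x^+$ lies in $\mathcal N(\theta\mu^k,\rho)$. Then (3.4) gives $x^{k+1}\in\mathcal N(\mu^{k+1},\eta)$.

Unless the iteration is the last, $j+1$ is rejected. Then $t^*$ is finite and $\log\mu^{k+1}=t-jh<t^*+h$. By (3.8), $\Gamma(\log\mu^{k+1},\log\mu^k)\ge\eta/2$. Summing over $k$ proves (3.7). $\square$

### 3.1 Exact and approximate Newton fields as choices for $(v_\mu)$

**Corollary 3.4** *Suppose that $Av_\mu(x)=0$ and $\|X^{-1}(v_\mu(x)-n_\mu(x))\|\le\delta(x,\mu)/3$ for all $\mu>0$ and $x\in\mathcal N(\mu,1/4)$. Then $(v_\mu)$ is $(1/4,5/6)$-contracting.*

**Proof.** Apply Lemma 3.1 with $r\le1/4$. The exact Newton step leaves a distance of at most $5r/12$. The error adds at most $(1+r)\delta/3\le5r/12$. $\square$

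### 3.2 On polygonal curves near the central path

Let $\mathcal N_2(\tau)$ be the set of strictly feasible pairs $(x,s)$ with $\|x\circ s-\mu e\|\le\tau\mu$, where $\mu=x^\top s/n$.

**Proposition 3.5** *Let $0<\tau\le1/4$ and suppose $\Gamma<\infty$. Every point of the primal-dual central path is joined to the limit of the path by a polygonal curve in the closure of $\mathcal N_2(\tau)$ that has at most $1+16\Gamma/\tau$ segments.*

**Proof.** Put $\eta:=\tau/16$, and cut the relevant half-line of values of $t$ into at most $1+\Gamma/\eta$ intervals on each of which $\int\zeta\le\eta$. Take $t'<t$ in one interval. Let $(x',s')$ and $(x,s)$ be the corresponding central points, with parameters $\mu'=\theta\mu$ and $\mu$.

Lemma 3.2 gives $\pi\in\{0,1\}^n$ such that $f:=\int_{t'}^t(p-\pi)$ has norm at most $2\eta$. We have
$$x_i'/x_i=\theta^{\pi_i}\exp(-f_i),\qquad s_i'/s_i=\theta^{1-\pi_i}\exp(f_i).$$
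One of these ratios is within $2|f_i|$ of $1$, and the other is within $1$ of $1$. Hence $\|(x-x')\circ(s-s')\|\le4\eta\mu$.

For $a\in[0,1]$, the complementarity products of $(1-a)(x,s)+a(x',s')$ are
$$\big((1-a)\mu+a\mu'\big)e-a(1-a)(x-x')\circ(s-s').$$
Together with (3.1), this shows that the chord lies in $\mathcal N_2(\tau)$. For the unbounded interval, let $t'\to-\infty$. $\square$

## 4 Bounding the bending of the central path

Replacing $(A,c)$ by $(AD,Dc)$, with $D$ positive diagonal, does not change $p$ or $\zeta$. In estimating $\zeta$ we may therefore assume $\bar\chi(A)\le2\bar\chi^*(A)$, that is,
$$\log(2n\bar\chi(A))\le R.\tag{4.1}$$

Fix basic optimal solutions $x^*$ of (P) and $s^*$ of (D), with supports $\mathcal I$ and $\mathcal A$. These sets are disjoint and have at most $m$ and $n-m$ elements, respectively. At $(x,s)=(x(\mu),s(\mu))$, the vector $e-X^{-1}x^*$ lies in $\ker(AX)$, and $e-S^{-1}s^*$ is orthogonal to this space. By (3.1) and (3.2),
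$$q=(I-P)X^{-1}x^*,\qquad p=PS^{-1}s^*,\qquad\sum_{j\in\mathcal I}\frac{x_j^*}{x_j}+\sum_{l\in\mathcal A}\frac{s_l^*}{s_l}=n.\tag{4.2}$$
If $\mathcal I$ or $\mathcal A$ is empty, then $\zeta\equiv0$ and there is nothing to estimate. We assume that both are nonempty.

### 4.1 Monotone coordinates along the path

**Lemma 4.1** *There are nondecreasing 1-Lipschitz functions $\lambda_i,\sigma_i$ $(1\le i\le n)$, $\phi_j$ $(j\in\mathcal I)$ and $\psi_l$ $(l\in\mathcal A)$ of $t\in\mathbb R$, and constants $\bar\phi_j,\bar\psi_l$, such that*
$$\lambda_i+\sigma_i=t,\qquad0\le\lambda_i-u_i\le R,\qquad|\phi_j-\bar\phi_j|\le R,\qquad|\psi_l-\bar\psi_l|\le R,\tag{4.3}$$
$$|q_i|\le2n^3\sum_{j\in\mathcal I}\exp(-|\lambda_i-\phi_j|),\qquad|p_i|\le2n^3\sum_{l\in\mathcal A}\exp(-|\sigma_i-\psi_l|).\tag{4.4}$$

**Proof.** By (3.1), $x(\nu)^\top s(\mu)\le n(\mu+\nu)$. This gives the well-known near-monotonicity of the path [16],
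$$x(\nu)\le2n\max\{1,\nu/\mu\}\,x(\mu).\tag{4.5}$$
Define
$$\lambda_i(t):=\sup_{\nu>0}\big[\log\Lambda_i(x(\nu))-\max\{\log\nu-t,0\}\big],\qquad\sigma_i(t):=t-\lambda_i(t).$$
Since $\Lambda_i$ is monotone and homogeneous, (4.5) implies
$$\Lambda_i(x(\mu))\le\exp(\lambda_i(t))\le2n\Lambda_i(x(\mu)).$$
Each function under the supremum is nondecreasing and 1-Lipschitz in $t$. Hence so are $\lambda_i$ and $\sigma_i$. By (2.4) and (4.1), $0\le\lambda_i-u_i\le R$. Theorem 2.2 and the symmetry of $P$ give
$$\max\{|P_{ij}|,|(I-P)_{ij}|\}\le2n^2\exp(-|\lambda_i-\lambda_j|)=2n^2\exp(-|\sigma_i-\sigma_j|),\tag{4.6}$$
the case $i=j$ being trivial.

Set $\bar\phi_j:=\log x_j^*$, $\bar\psi_l:=\log s_l^*-R$, and
$$\phi_j:=\min\{\lambda_j,\bar\phi_j+R\},\qquad\psi_l:=\min\{\sigma_l,\bar\psi_l+R\}.$$
By (4.2), $x_j\ge x_j^*/n$ and $s_l\ge s_l^*/n$. Thus $\lambda_j\ge\bar\phi_j-R$ and $\sigma_l\ge\log s_l-R\ge\bar\psi_l-R$, which completes (4.3).

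We also have
$$x_j^*/x_j\le n\exp(-|\lambda_j-\phi_j|),\qquad s_l^*/s_l\le n\exp(-|\sigma_l-\psi_l|).\tag{4.7}$$
The first inequality follows from (4.2) when $\phi_j=\lambda_j$, and from $\lambda_j\le u_j+R$ otherwise. The second follows from (4.2) when $\psi_l=\sigma_l$, and from $\sigma_l\le\log s_l$ otherwise. Substituting (4.6) and (4.7) into (4.2), and using the triangle inequality in the exponents, gives (4.4). $\square$

### 4.2 The length of the curved part of the path

Fix $\ell>0$. For $j\in\mathcal I$ and $l\in\mathcal A$, let $H_{jl}$ be the convex hull of
$$\{t:\ |t-\phi_j(t)-\psi_l(t)|\le\ell\}.$$
By (4.3), this is a nonempty compact interval, all of whose points are within $2R+\ell$ of $\bar\phi_j+\bar\psi_l$.

Let $Q=\mathcal I'\times\mathcal A'$ be a nonempty subset of $\mathcal I\times\mathcal A$. For $j\in\mathcal I'$, let $J_j^Q$ be the convex hull of $\bigcup_{l\in\mathcal A'}H_{jl}$. For $l\in\mathcal A'$, let $J_l^Q$ be the convex hull of $\bigcup_{j\in\mathcal I'}H_{jl}$. Define the *drift*
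$$D_Q:=\sum_{j\in\mathcal I'}\int_{J_j^Q}\dot\phi_j+\sum_{l\in\mathcal A'}\int_{J_l^Q}\dot\psi_l.$$
Each $\phi_j$ and each $\psi_l$ increases by at most $2R$ over the whole line. Hence $D_Q\le2nR$.

**Lemma 4.2** *The union of any $N$ of the intervals $H_{jl}$, $(j,l)\in Q$, has measure at most $2\ell N+2D_Q$.*

**Proof.** The defining inequality holds at both endpoints of $H_{jl}$. Subtracting gives
$$|H_{jl}|\le2\ell+\int_{H_{jl}}(\dot\phi_j+\dot\psi_l).$$
Choose a minimal subfamily of the $N$ intervals with the same union. No point lies in three of its members, so summing over the subfamily proves the claim. $\square$

In the next bound, the number of pairs $m(n-m)$ does not multiply $R$.

**Theorem 4.3** *For $0<\vartheta\le1$,*
$$|\{t:\ \zeta(t)\ge\vartheta\}|\le4nR+2m(n-m)\log(n^9/\vartheta^2).\tag{4.8}$$
*Consequently,*
$$\int_{\mathbb R}\min\{\zeta,1\}\le\int_{\mathbb R}\min\{\zeta,1\}^{1/2}=O(nR+nd\log n).\tag{4.9}$$

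**Proof.** There are at most $m(n-m)\le n^2/4$ pairs $(j,l)$. By (4.4) and $\lambda_i+\sigma_i=t$,
$$\zeta^2\le\sum_i|p_iq_i|\le n^9\max_{j,l}\exp(-|t-\phi_j-\psi_l|).$$
Thus, with $\ell:=\log(n^9/\vartheta^2)$, the intervals $H_{jl}$ cover the set $\{\zeta\ge\vartheta\}$. Lemma 4.2 with $Q=\mathcal I\times\mathcal A$ gives (4.8). The second integral in (4.9) equals $\int_0^1|\{\zeta\ge a^2\}|\,da$, so (4.9) follows from (4.8). $\square$

### 4.3 Estimating the total bending $\Gamma$

**Lemma 4.4** *We have $\int_{\mathbb R}\zeta^2\le12ndR$.*

**Proof.** By (3.2), $\|p\|^2=e^\top p$. Hence $\|p-\pi\|^2=(e-\pi)^\top p+\pi^\top q$ for $\pi\in\{0,1\}^n$, and so
$$\zeta^2=\sum_i\min\{p_i,q_i\}.\tag{4.10}$$
Define
$$F(a):=\min\Big\{1,\ \sum_{j\in\mathcal I}\exp(5R-|a-\bar\phi_j|)\Big\}.$$
Then $\int_{\mathbb R}F\le m(10R+2)\le12mR$.

We claim that $\min\{p_i,q_i\}\le F(u_i)p_i$. This is clear if $F(u_i)=1$. Otherwise, (4.3), (4.4) and $4n^3\le\exp(3R)$ give $2|q_i|\le F(u_i)<1$. Then $p_i>1/2$, and $q_i\le F(u_i)p_i$.

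Since $p_i=\dot u_i$, the integral of $F(u_i)p_i$ over any bounded interval is at most $\int_{\mathbb R}F$. Summing over $i$ gives $\int\zeta^2\le12nmR$. The same argument, with $\log s_i$, $q_i$ and $\bar\psi_l$ in place of $u_i$, $p_i$ and $\bar\phi_j$, gives $\int\zeta^2\le12n(n-m)R$. $\square$

**Theorem 4.5** *We have $\Gamma=O(\Phi)$, where $\Phi$ is defined in (1.2) and the implied constant is absolute.*

**Proof.** By the Cauchy–Schwarz inequality, Theorem 4.3 and Lemma 4.4,
$$\Gamma\le\int\min\{\zeta,1\}+\Big(|\{\zeta\ge1\}|\int\zeta^2\Big)^{1/2}=O\Big(n\sqrt{dR(R+d\log n)}\Big).\tag{4.11}$$
It remains to show $\Gamma=O(n^{3/2}R+n^2\log n)$. Fix $\ell:=2\log(2n^5)\le10R$. If $R>n\ell$, then (4.11) suffices, so assume $R\le n\ell$.

Call $(j,l)\in\mathcal I\times\mathcal A$ a *witness* for $i$ at $t$ if $|\lambda_i-\phi_j|\le\ell/2$ and $|\sigma_i-\psi_l|\le\ell/2$ at $t$. In that case
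$$t\in H_{jl},\qquad|\lambda_i(t)-\bar\phi_j|\le6R,\qquad|\sigma_i(t)-\bar\psi_l|\le6R.\tag{4.12}$$
If $i$ has no witness, then (4.4) gives $\min\{p_i,q_i\}\le1/n$. In all cases $\min\{p_i,q_i\}\le1/2$. By (4.10),
$$\zeta(t)\le1+\big(\#\{i:\ i\text{ has a witness at }t\}\big)^{1/2}.\tag{4.13}$$

Let $K:=\lceil R/\ell\rceil$, so that $K\le n$ and $R\le K\ell\le11R$. Order $\mathcal I$ by increasing value of $\bar\phi_j$, and split it into consecutive groups $\mathcal I_1,\mathcal I_2,\dots$ as follows. The *head* of a group consists of the next $K$ indices, or of all the remaining ones if there are fewer. Its *tail* consists of all further indices whose value exceeds the largest value in the head by at most $24R$. Split $\mathcal A$ in the same way, using $\bar\psi_l$.

Values in nonconsecutive groups differ by more than $24R$. The total number $G$ of groups of both kinds satisfies $G\le n/K+2\le3n/K$.

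For a *cell* $Q=\mathcal I_g\times\mathcal A_h$, let $\mathcal T_{iQ}$ be the set of $t$ at which $i$ has a witness in $Q$. Let $\mathcal T_Q:=\bigcup_i\mathcal T_{iQ}$, and let $N_Q$ be the number of $i$ with $\mathcal T_{iQ}\neq\emptyset$. We need four estimates.

*i) $\sum_QN_Q\le2nG$.* Suppose $i$ has a witness in cell $(g,h)$ at $t$ and in cell $(g',h')$ at $t'$, where $g'\ge g+2$ and $h'\le h-2$. By (4.12), $\lambda_i(t')>\lambda_i(t)$ and $\sigma_i(t')<\sigma_i(t)$. This is impossible, as both functions are nondecreasing. So $i$ has witnesses in at most two cells with any given value of $g+h$, and there are at most $G$ such values.

*ii) $\sum_QD_Q\le4nR$.* Fix $j\in\mathcal I_g$. For $Q=\mathcal I_g\times\mathcal A_h$, the interval $J_j^Q$ lies within $12R$ of the convex hull of $\{\bar\phi_j+\bar\psi_l:l\in\mathcal A_h\}$. These intervals are therefore disjoint for nonconsecutive $h$. Thus $j$ contributes at most $4R$ in total. The same holds for each $l\in\mathcal A$.

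*iii) $|\mathcal T_Q|=O(KR+D_Q)$.* The set $\mathcal T_Q$ is covered by the intervals $H_{jl}$ with $(j,l)\in Q$. By Lemma 4.2, pairs of two head indices contribute at most $2\ell K^2+2D_Q$. The pairs formed by one given head index and the opposite tail lie in a single interval of length $48R$, and there are at most $2K$ head indices. The pairs of two tail indices lie in an interval of length $72R$.

*iv) $|\mathcal T_{iQ}|=O(R+D_Q)$.* Let $t\in\mathcal T_{iQ}$, with witness $(j,l)$. If $j$ is in the head, then $\lambda_i(t)$ is within $\ell/2$ of the interval $\phi_j(J_j^Q)$. If $j$ is in the tail, then $\lambda_i(t)$ lies in a fixed interval of length $36R$. Hence $\lambda_i(\mathcal T_{iQ})$ is covered by finitely many intervals of total length at most $K\ell+36R+D_Q$. As $\lambda_i$ is nondecreasing, this number bounds $\int_{\mathcal T_{iQ}}\dot\lambda_i$. The same holds for $\sigma_i$, and $\dot\lambda_i+\dot\sigma_i=1$ almost everywhere.

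We now use (4.13), the subadditivity of the square root, and the Cauchy–Schwarz inequality on each $\mathcal T_Q$. With iii) and iv), these give
$$\int\max\{\zeta-1,0\}\le\sum_Q\Big(|\mathcal T_Q|\sum_i|\mathcal T_{iQ}|\Big)^{1/2}=O\Big(\sum_Q\sqrt{KRN_Q(R+D_Q)}+\sum_Q\sqrt{N_Q}\,D_Q\Big).$$
By ii), the last sum is at most $4n^{3/2}R$. There are at most $G^2$ cells. So by i), ii) and the Cauchy–Schwarz inequality, the sum before it is at most
$$\big(KR\cdot2nG\cdot(G^2R+4nR)\big)^{1/2}=O\big(nR(G+\sqrt n)\big)=O(n^2\ell+n^{3/2}R).$$
Adding (4.9) completes the proof. $\square$

### 4.4 The worst-case complexity of Algorithm ASP

**Theorem 4.6** *Let (P) satisfy the IPM conditions. Apply Algorithm ASP with any $(\rho,\beta)$-contracting family, for instance one from Corollary 3.4, starting at $x^0\in\mathcal N(\mu^0,\rho/16)$. Let $T:=\log(\mu^0/\epsilon)>0$. Then the algorithm terminates within*
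$$\hat k=O\Big(1+\min\Big\{n^{3/2}R+n^2\log n,\ \ n\sqrt{dR(R+d\log n)},\ \ \sqrt{ndRT},\ \ \sqrt n\,T\Big\}\Big)\tag{4.14}$$
*outer iterations, at a strictly feasible point whose objective value is within $2n\epsilon$ of the optimum.*

*Each outer iteration contains $\lceil\log16/\log(1/\beta)\rceil$ inner iterations. The total number of trials is $O(\hat k\log(2+\sqrt n\,T/\hat k))$. The implied constants depend only on $\rho$.*

**Proof.** We bound the integral in (3.7) in three ways. Theorem 4.5 gives the first two terms of (4.14). Lemma 4.4 and the Cauchy–Schwarz inequality give the third. The inequality $\zeta\le\sqrt n$ gives the fourth.

The final iterate $x$ lies in $\mathcal N(\epsilon,\eta)$. Hence its objective value exceeds the optimum by at most $x^\top s(\epsilon)\le2n\epsilon$.

If iteration $k$ selects $j_k$, then it uses $O(\log(1+j_k))$ trials. Moreover, $(j_k-1)h\le\log(\mu^k/\mu^{k+1})$ and $h\ge\eta/(4+4\sqrt n)$. Thus $\sum_k(j_k-1)=O(\sqrt n\,T)$. Concavity of the logarithm gives the stated total. $\square$

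Compared with (1.1), no nondegeneracy assumption is needed, the quantities $C$ and $\|c\|$ have disappeared, and the condition number enters only through its logarithm.

**Corollary 4.7** *Let (P) satisfy the IPM conditions. Then the curvature integral of [14, 13] satisfies*
$$\int_0^\infty\Big\|\mu\,\frac{dx}{d\mu}\circ\frac{ds}{d\mu}\Big\|^{1/2}\frac{d\mu}{\mu}=O(\Phi).$$
*Furthermore, for $0<\tau\le1/4$, every point of the primal-dual central path is joined to an optimal solution by a polygonal curve with $O(\Phi/\tau)$ segments in the closure of $\mathcal N_2(\tau)$.*

**Proof.** The integral equals $\int_{\mathbb R}\|p\circ q\|^{1/2}dt$. By (3.6), the integrand is at most $\sqrt2\,(\zeta+\min\{\zeta,1\}^{1/2})$. Now apply (4.9) and Theorem 4.5, noting that $nR+nd\log n=O(\Phi)$. The second claim follows from Proposition 3.5 and Theorem 4.5. $\square$

Dadush, Ma, Natura and Végh [8] prove that the iteration count of the trust-region method of [11] is within a constant factor of the least number of segments needed to traverse the $\ell_2$-neighbourhood. They also implement each iteration in strongly polynomial time. By Corollary 4.7, that method, started near the path, finds an exact solution in $O(\Phi)$ iterations.

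## 5 A family of problems whose central paths require many segments

Define the neighbourhoods
$$\mathcal W(\mu):=\{x:\ Ax=b,\ x(\mu)/2\le x\le2x(\mu)\},\qquad\mathcal W:=\bigcup_{\mu>0}\mathcal W(\mu).$$
By (3.5) and Lemma 3.1, the primal part of any point of $\mathcal N_2(1/4)$ lies in $\mathcal W(x^\top s/n)$.

The construction borrows three devices. The folding constraints are a hyperbolic version of those of Ben-Tal and Nemirovski [3]. Repeated constraints were used to steer the central path in [10]. Variables whose orders of magnitude alternate along the path occur in [1]. For an earlier lower bound on the number of iterations, see [15].

**Theorem 5.1** *Let $k\ge3$ be an integer and let $(\log k)^2\le L\le2^k/k$. There is a problem (P) satisfying the IPM conditions, with an integer matrix $A$, $3k\le n\le9k$ and $\log\bar\chi(A)=O(L)$, and there is a number $\mu^0>1$, with the following property. Every polygonal curve in $\mathcal W$ from $\mathcal W(\mu^0)$ to a set $\mathcal W(\mu)$ with $\mu\le1$ has*
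$$\Omega\Big(n^{3/2}L\big/\sqrt{\log(nL)}\Big)$$
*segments. The implied constants are absolute.*

**Proof.** Let $r:=\lceil\log_2(kL)\rceil\le k$ and $n:=3k+4r+4$. Set
$$\gamma_0:=\exp(L),\qquad\gamma_i:=\lceil k\sqrt{\gamma_{i-1}}\,\rceil/k\quad(1\le i\le r),\qquad M:=20n\gamma_0.$$
Then $\gamma_i\ge1$ and $\gamma_i^2\ge\gamma_{i-1}$. By induction, $\log\gamma_i\le2^{-i}L+2/k$, so $\log\gamma_r\le3/k$.

We minimize $\sum_{j=1}^kM^jw_j$ over nonnegative variables $f_0,\dots,f_r$, $g_0,\dots,g_r$, $w_1,\dots,w_k$, $z_1,\dots,z_k$, subject to
$$f_0\le M^j+w_j\ \ (j\text{ even}),\qquad g_0\le M^j+w_j\ \ (j\text{ odd}),\qquad1\le j\le k,\tag{5.1a}$$
$$f_i+\gamma_ig_i=f_{i-1}+\gamma_ig_{i-1},\qquad f_i\le f_{i-1},\qquad f_i\le\gamma_ig_{i-1},\qquad1\le i\le r,\tag{5.1b}$$
$$z_1\le f_r,\qquad z_1\le g_r,\tag{5.1c}$$
$$z_j=z_{j+1},\qquad1\le j<k.\tag{5.1d}$$
Adding a slack to each inequality gives a problem (P) with $n$ variables. We write $z$ for the common value of the $z_j$.

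*The IPM conditions and the condition number.* In the order written, each row contains a variable absent from all earlier rows. Hence $A$ has full row rank. A strictly feasible point is obtained by taking $f_0=g_0=w_j=1$ and then choosing $f_1,\dots,f_r,z$ positive and sufficiently small in turn. The optimal value is $0$. The solution set, on which $w=0$, is nonempty and bounded, so (D) is strictly feasible as well.

The rows (5.1a) and (5.1d) form a totally unimodular matrix. Indeed, apart from unit columns, each row of (5.1a) has a single nonzero entry, and (5.1d) is the incidence matrix of a path on other columns.

Multiply the rows (5.1b) by $k$. The three rows with index $i$ become integral, with $\ell_1$-norm at most $4k\gamma_i$. Expanding along the rows (5.1b) and (5.1c) shows that every minor of $A$ has absolute value at most
$$\Delta:=9\prod_{i=1}^r(4k\gamma_i)^3.$$
We have $\log\Delta=O(L+r\log k)=O(L)$, because $L\ge(\log k)^2$. By (2.1) and Cramer's rule, $\bar\chi(A)\le n\Delta$.

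*The set $\mathcal W$ lies close to a curved surface.* Step $i$ of (5.1b) replaces the pair $(f_{i-1},\gamma_ig_{i-1})$ by a pair with the same sum and no larger minimum. Hence $f_ig_i\le f_{i-1}g_{i-1}$, and every feasible point satisfies
$$z\le\sqrt{f_0g_0}.\tag{5.2}$$
The choice $f_i=\min\{f_{i-1},\gamma_ig_{i-1}\}$ preserves the product. It maps the ratio $a=f_{i-1}/g_{i-1}$ to $\min\{a,\gamma_i^2/a\}$, and so it maps $[1,\gamma_{i-1}]$ into $[1,\gamma_i]$.

Let $\omega:=\log(f_0/g_0)$, and consider $x\in\mathcal W(\mu)$ with $0\le\omega\le L$. Keep $f_0$, $g_0$ and $w$ fixed, make the above choice for every $i$, and take $z$ as large as possible. This gives a feasible point $\bar x$ with the same objective value and with $\bar z\ge\sqrt{f_0g_0/\gamma_r}$.

By (3.1), $\sum_i(\bar x_i-x_i)/x_i(\mu)=0$. Besides the $k$ copies of $z$, at most $4r+2$ variables have changed, and each contributes at least $-2$ to this sum. Thus $k(\bar z-z)\le2(4r+2)z(\mu)\le4(4r+2)z$. Therefore
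$$\sqrt{f_0g_0}\le(1+\xi)z,\qquad\text{where }\ \xi:=\exp\Big(\frac3{2k}\Big)\Big(1+\frac{16r+8}k\Big)-1=O(r/k).\tag{5.3}$$

*A segment changes $\omega$ only a little.* The function $\omega$ is monotone along any segment in $\mathcal W$. Take two points $x^1,x^2$ of such a segment, with values $\omega_1,\omega_2\in[0,L]$. A positive multiple of
$$x^1\big/\sqrt{f_0^1g_0^1}+x^2\big/\sqrt{f_0^2g_0^2}$$
lies on the segment between them. As (5.3) is homogeneous, it holds for this sum.

For the sum, $\sqrt{f_0g_0}=2\cosh((\omega_1-\omega_2)/4)$, while $z\le2$ by (5.2). Hence $\cosh((\omega_1-\omega_2)/4)\le1+\xi$, and $|\omega_1-\omega_2|\le4\sqrt{2\xi}$. So the truncation of $\omega$ to $[0,L]$ varies by at most $4\sqrt{2\xi}$ along each segment.

*The value of $\omega$ must oscillate.* Since $c\ge0$ and the optimal value is $0$, each $x\in\mathcal W(\mu)$ satisfies $c^\top x\le2c^\top x(\mu)\le2n\mu$. Suppose that $c^\top x=M^{2j}$ for an even $j\in\{1,\dots,k\}$. Then $w_j\le M^j$, so $f_0\le2M^j$.

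There is a feasible point $\bar x$ with $\bar f_0=0$ and $\bar g_0=M^{j+1}$, with $\bar w_l=M^{j+1}$ for $l<j$, and with $\bar w_l=0$ for $l\ge j$. Its objective value is at most $2M^{2j}\le4n\mu$. By (3.1),
$$\sum_i\frac{\bar x_i}{x_i(\mu)}=n+\frac{c^\top\bar x-c^\top x(\mu)}{\mu}\le5n.$$
Hence $g_0\ge M^{j+1}/(10n)$ at $x$, and so $\omega\le-L$. For odd $j$, the same argument with $f_0$ and $g_0$ exchanged gives $\omega\ge L$.

Apply (3.1) to a unit increase of $w_1$ and its slack. This gives $M\ge\mu/w_1(\mu)$, and therefore $c^\top x(\mu)\ge\mu$. Set $\mu^0:=2M^{2k}$. Then the curve starts with objective value at least $M^{2k}$ and ends with objective value at most $2n\le M^2$. By continuity, it attains the values $M^{2k},M^{2k-2},\dots,M^2$ in this order.

The truncation of $\omega$ to $[0,L]$ therefore has total variation at least $(k-1)L$ along the curve. The number of segments is at least
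$$\frac{(k-1)L}{4\sqrt{2\xi}}=\Omega\big(k^{3/2}L/\sqrt r\big),$$
which is the stated bound. $\square$

Let $\sqrt n\log n\le L\le n^{O(1)}$, and consider the problems that satisfy the IPM conditions and have $O(n)$ variables and $R=O(L)$. By Corollary 4.7 and Theorem 5.1, the worst-case number of segments needed to traverse $\mathcal N_2(1/4)$ lies between $\Omega(n^{3/2}L/\sqrt{\log n})$ and $O(n^{3/2}L)$. The lower bound applies to every method for which the segments joining consecutive iterates stay in $\mathcal W$.

## 6 Conclusions

Under the IPM conditions, the set on which $\zeta$ exceeds a fixed positive threshold has length $O(nR+nd\log n)$ in the parameter $\log\mu$. The total bending of the path is $O(n^{3/2}R+n^2\log n)$. This bounds the outer iterations of a primal method that is started near the path and uses any contracting family of vector fields. It also bounds the curvature integral and the number of segments needed in a fixed $\ell_2$-neighbourhood. For the number of segments, the bound is optimal up to a factor $O(\sqrt{\log n})$ when $\sqrt n\log n\le R\le n^{O(1)}$. We do not know whether the term $n^2\log n$ is needed for smaller $R$, for example for network matrices.

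## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2(1):140–178, 2018.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. *SIAM J. Comput.*, 2025. arXiv:2206.08810.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26(2):193–205, 2001.

[4] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139:165–170, 1990.

[5] C. Cartis and R. A. Hauser. A new perspective on the complexity of interior point methods for linear programming. Technical report, Oxford University Computing Laboratory, 2007.

[6] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *Math. Programming*, 2024. Numbering as in arXiv:1912.06252.

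[7] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In *Proc. STOC*, 2024.

[8] D. Dadush, H. Ma, B. Natura, and L. A. Végh. Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following. 2026. Available at homepages.cwi.nl/~dadush/papers/trust-region.pdf.

[9] D. Dadush, B. Natura, and L. A. Végh. Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. In *Proc. FOCS*, 2020.

[10] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Programming*, 113(1):1–14, 2008.

[11] G. Lan, R. D. C. Monteiro, and T. Tsuchiya. A polynomial predictor-corrector trust-region algorithm for linear programming. *SIAM J. Optim.*, 19(4):1918–1946, 2009.

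[12] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[13] R. D. C. Monteiro and T. Tsuchiya. A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Math. Programming*, 115(1):105–149, 2008.

[14] G. Sonnevend, J. Stoer, and G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Math. Programming*, 52:527–553, 1991.

[15] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62:233–252, 1996.

[16] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Programming*, 74(1):79–120, 1996.

[17] S. J. Wright. *Primal-Dual Interior-Point Methods*. SIAM, Philadelphia, 1997.
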